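# Survival sensitivity analysis without the Cox model: wild bootstrap inference from the best case to the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The δ-adjusted and control-based models describe what happens to patients who drop out of a survival trial. Yang, Zhang, Liu and Guan proved that multiple imputation under these models is asymptotically normal and that a wild bootstrap is consistent, for a fixed sensitivity parameter δ and a correctly specified Cox model. We obtain both conclusions for a corrected imputation estimator, without the Cox model and simultaneously over time and over all δ in $[0,\infty]$. The estimator is semiparametrically efficient. It needs no smoothness in time and allows any distribution of $d$ bounded covariates. If the event and censoring hazards have Hölder orders $s$ and $s_c$ in the covariates, the smoothness condition is $s+\min(s,s_c)>d/2$, and this threshold cannot be lowered. We also find the minimax rate as a function of δ on bounded ranges, up to logarithms. It shows that a sensitivity analysis can be polynomially harder than the primary analysis, even when the dropout hazard is a known constant.

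## 1 Introduction

When patients leave a trial before their event is seen, the primary analysis usually assumes censoring at random (CAR). The data cannot confirm this assumption, so the analysis is repeated under alternatives. In a δ-adjusted model, dropout multiplies the event hazard by δ (Jackson et al., 2014; Lipkovich et al., 2016). In a control-based model, a treated patient who drops out takes on a multiple of the control hazard (Lu et al., 2015; Atkinson et al., 2019). The analyst then varies δ and looks for the tipping point at which the conclusion changes.

Yang, Zhang, Liu and Guan (2020), henceforth YZLG, gave a common theory for these analyses. They impute event times from arm-specific Cox models and write the resulting estimator as a martingale series. Their Theorem 1 gives asymptotic normality, and their Theorem 2 gives consistency of a wild bootstrap that requires no refitting. Both theorems assume that the Cox models are correct, and both concern one value of δ.

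Later work addresses parts of this problem. García-Hernandez et al. (2024) replace imputation by calculation in an illness–death model with flexible parametric hazards. Liu et al. (2021) give an efficient, multiply robust jump-to-reference estimator for a mean outcome at finitely many visits. Their conditions require products of nuisance errors to be $o_p(n^{-1/2})$. Under CAR, Westling et al. (2024) give uniform inference for survival curves with flexible nuisance estimators, and Maltzahn et al. (2026) give robust estimators for coarsened multistate processes. For nuisance functions of Hölder order $s$, the usual product condition amounts to $s>d/2$. Newey and Robins (2018) and McClean et al. (2024) reach $s>d/4$ by double cross-fitting, for functionals such as the expected conditional covariance. The latter analysis uses linear smoothers and a covariate density bounded above and below. It does not cover our problem, where the nuisance functions are nonlinear in the hazards and δ is unbounded.

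In this article we strengthen the two theorems of YZLG in three ways.

1. **No regression model.** Root-$n$ normality and bootstrap consistency hold whenever $s+\min(s,s_c)>d/2$. The estimator is efficient and does not use the values of $s$ and $s_c$.
2. **The whole sensitivity range.** The results are uniform over $t\in[0,\tau]$ and $\delta\in[0,\infty]$. One confidence band covers every scenario from "dropouts never fail" to "dropouts fail at once".
3. **The cost of leaving CAR.** For bounded δ in the δ-adjusted model, the minimax rate is, up to logarithms,
$$n^{-1/2}+n^{-(s+s_c)/d}+\delta|\delta-1|\,n^{-2s/d}.$$
The last term is absent under CAR. There is a corresponding formula for the control-based model.

We know of no earlier result of these kinds for the two sensitivity models.

Several tools are borrowed. Double cross-fitting is due to Newey and Robins (2018). Our hazard estimator is a local form of the regression of Aalen (1980). Substituting such estimators into differential equations follows Aalen and Johansen (1978) and Ryalen et al. (2018). Our trimming of donors resembles the outlier removal of Dunagan and Vempala (2004). Bonvini and Kennedy (2019) use multiplier bands over a sensitivity parameter for unmeasured confounding. Thresholds of the form "two smoothness orders sum to $d/2$" go back to Robins et al. (2009). Our lower bound uses moment matching over covariate masses, as in Wu and Yang (2016) and Zeng et al. (2024).

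Section 2 sets up the problem and Section 3 defines the estimator. Section 4 gives the limit theory and the wild bootstrap. Section 5 gives the minimax rate and Section 6 concludes. All proofs are in the Supporting Information.

## 2 Setup

### 2.1 Notation and estimands

We observe independent copies $O_i=(X_i,A_i,U_i,R_i)$, $i=1,\ldots,n$. Here $X$ is a covariate vector, $A\in\{0,1\}$ is the arm, and $U$ is the time to the event or to censoring. We set $R=0$ for an event, $R=1$ for administrative censoring and $R=2$ for dropout. Only follow-up on $[0,\tau]$ is used.

Let $\lambda_{ar}(t\mid x)$ be the cause-specific hazard of type $r$ in arm $a$. A subscript $+$ denotes summation over $r$. Put
$$y_a(t\mid x)=\exp\Big\{-\int_0^t\lambda_{a+}(u\mid x)\,du\Big\},$$
$$N_{i,ar}(t)=\mathbf 1(A_i=a,\,U_i\le t,\,R_i=r),\qquad Y_{ia}(t)=\mathbf 1(A_i=a,\,U_i\ge t).$$
The associated martingales are given by $dM_{i,ar}=dN_{i,ar}-Y_{ia}\lambda_{ar}(t\mid X_i)\,dt$. Throughout, $L=\lceil\log n\rceil$.

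Section 3.1 defines the survival function $S_a(t,\delta)$ of arm $a$ under the sensitivity model. Our leading estimand keeps the control arm at CAR:
$$\Delta(\delta)=\int\{S_1(t,\delta)-S_0(t,1)\}\,d\mu(t),\tag{1}$$
where μ is a nonzero finite measure on $(0,\tau]$. A point mass gives a difference in survival probabilities. Lebesgue measure gives the difference in restricted mean survival times.

### 2.2 Model for the observed data

Let $\mathcal H^s(K)$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $K$, and whose derivatives of that top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$.

**Assumption 1 (Randomization).** $X$ has an arbitrary distribution on $[0,1]^d$. The arm $A$ is independent of $X$, with known $p_a=P(A=a)\in(0,1)$.

**Assumption 2 (Hazards).** There are $s,s_c>0$ and $0<\underline\lambda<K$ such that, for all $t\le\tau$ and $a=0,1$,
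$$\lambda_{a0}(t\mid\cdot)\in\mathcal H^s(K),\qquad \lambda_{a0}\ge\underline\lambda,\qquad \lambda_{a1}(t\mid\cdot),\ \lambda_{a2}(t\mid\cdot)\in\mathcal H^{s_c}(K).$$
The hazards are jointly measurable in $(t,x)$.

Write $\mathcal P$ for this class of laws, and put
$$\gamma=s+\min(s,s_c).$$
A Cox model whose baseline hazard is bounded above and away from zero allows every $s$. It therefore satisfies $\gamma>d/2$ for any $s_c>0$.

### 2.3 Outline of the proposed framework

We replace each missing survival indicator by an estimate of its conditional mean and add a weighted martingale residual. The imputed value and the weight are computed from two disjoint sets of donors with similar covariates. Both solve linear equations driven by local hazard estimators. Linearity lets the martingale noise average out, so the remaining bias is a product of two approximation errors. For large δ the equations become strongly contracting, and we enlarge the donor sets in proportion to δ.

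## 3 Delta-adjusted and control-based models

### 3.1 The de facto survival function

We use the sensitivity models of YZLG with unrestricted covariate effects. An administratively censored subject in arm $a$ keeps the event hazard $\lambda_{a0}$. A dropout has event hazard $\delta\lambda_{a^*0}$ from then on. Here $a^*=a$ in the δ-adjusted model and $a^*=0$ in the control-based model. The case $a^*=a$, $\delta=1$ is CAR.

For a triple $(a,r,b)$ define
$$q(u,t\mid x)=\exp\Big\{-\delta\int_u^t\lambda_{b0}(u'\mid x)\,du'\Big\},\qquad g(t\mid x)=\int_0^t y_a(u\mid x)\lambda_{ar}(u\mid x)\,q(u,t\mid x)\,du,$$
and $G_{arb}(t,\delta)=E\,g(t\mid X)$, with $G_{arb}(t,\infty)=0$. This is the probability of leaving observation for reason $r$ by time $t$ and then surviving to $t$ under the hazard $\delta\lambda_{b0}$. Hence
$$S_a(t,\delta)=1-\sum_{r=0}^2G_{ara}(t,0)+G_{a1a}(t,1)+G_{a2a^*}(t,\delta).\tag{2}$$

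It is enough to estimate one such block. We shall need $\rho=y_a/y_b$ and $W=\delta g/y_b$. Differentiation in $t$ gives
$$\rho'=\rho(\lambda_{b+}-\lambda_{a+}),\qquad W'=\delta\rho\lambda_{ar}+W(\lambda_{b+}-\delta\lambda_{b0}).\tag{3}$$

### 3.2 Corrected imputation from local donors

Let $\kappa=\kappa(\delta)$ be the smallest of $1,2,4,\ldots$ that is at least δ. Put $k=\kappa L^4$ and $\bar k=\kappa L^6$. Let $\phi(x)$ be the vector of the $d_0$ monomials of degree at most $\ell=\lfloor d/2\rfloor$, and write $\phi_i=\phi(X_i)$. For a set $\mathcal I$ of subjects put
$$\Gamma_{\mathcal I}=n^{-2}I+\sum_{j\in\mathcal I}\phi_j\phi_j^{\rm T}.$$
The leverage of $i\in\mathcal I$ is $\phi_i^{\rm T}\Gamma_{\mathcal I}^{-1}\phi_i$. We take $n$ large enough for Lemma S1(i). For $\delta\le n^{2/3}$ the procedure is as follows.

**Step CI-1 (Pools).** Let $j$ run down from $\lceil d^{-1}\log_2n\rceil$ to $\lceil(4d)^{-1}\log_2n\rceil$. At each $j$, partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$. As long as some cube contains $\bar k$ unassigned subjects, take the first $\bar k$ of them. Remove members with leverage above $1/k$ one at a time, recomputing the leverages, until none is left. The remaining members form a pool. Removed members stay unassigned.

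**Step CI-2 (Local hazards).** Give each subject an independent uniform fold label $f_i\in\mathbb Z/3\mathbb Z$. For $i$ in a pool, let $\mathcal J$ be the members of that pool in fold $f_i+1$. Set
$$d\hat\Lambda_{i,br}(t)=\sum_{j\in\mathcal J}w_{ij}(t)\,dN_{j,br}(t),\qquad w_{ij}(t)=\phi_i^{\rm T}\Gamma(t)^{-1}\phi_jY_{jb}(t),$$
where $\Gamma(t)=n^{-2}I+\sum_{j\in\mathcal J}Y_{jb}(t)\phi_j\phi_j^{\rm T}$. Define $\tilde\Lambda_{i,br}$ in the same way from fold $f_i+2$.

**Step CI-3 (Weights).** Dropping the index $i$, solve
$$d\hat y=-\hat y(t-)\,d\hat\Lambda_{a+},\qquad d\tilde\rho=\tilde\rho(t-)(d\tilde\Lambda_{b+}-d\tilde\Lambda_{a+}),$$
$$d\tilde W=\delta\tilde\rho(t-)\,d\tilde\Lambda_{ar}+\tilde W(t-)(d\tilde\Lambda_{b+}-\delta\,d\tilde\Lambda_{b0}),$$
with $\hat y(0)=\tilde\rho(0)=1$ and $\tilde W(0)=0$.

**Step CI-4 (Imputation and correction).** Put $v_i=1-\mathbf 1(A_i=a)/p_a$. Starting from $\hat z_i(0)=0$, solve
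$$d\hat z_i=\frac{dN_{i,ar}}{p_a}+v_i\hat y(t-)\,d\hat\Lambda_{ar}-\delta\hat z_i(t-)\,d\hat\Lambda_{b0}-\frac{\tilde W(t-)}{p_b}\big(dN_{i,b0}-Y_{ib}\,d\hat\Lambda_{b0}\big).\tag{4}$$

Set $\hat z_i=0$ if $i$ is in no pool or if $\delta>n^{2/3}$. Let $\hat Z_{ia}(t,\delta)$ be the right side of (2) with each $G$ replaced by the corresponding $\hat z_i$. The estimator is
$$\hat S_a(t,\delta)=n^{-1}\sum_{i=1}^n\hat Z_{ia}(t,\delta),$$
and $\hat\Delta(\delta)$ is defined from it by (1).

All these equations are finite recursions over the observed times. The first and third terms of (4) impute the value $\prod_{(U_i,t]}(1-\delta\,d\hat\Lambda_{b0})$ for a censored subject. The second term is a covariate adjustment that uses randomization. The last term corrects the error of the imputation.

## 4 Wild bootstrap inference based on martingale integrals

### 4.1 A uniform linear representation

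If the true hazards are used in Steps CI-3 and CI-4, the solution of (4) is
$$z_i(t,\delta)=\frac1{p_a}\int_0^tq(u,t\mid X_i)\,dN_{i,ar}(u)+v_i\,g(t\mid X_i)-\frac1{p_b}\int_0^tW(u\mid X_i)\,q(u,t\mid X_i)\,dM_{i,b0}(u).\tag{5}$$
We put $z_i(t,\infty)=0$. Note that $E(z_i\mid X_i)=g(t\mid X_i)$. Define $Z_{ia}$ from the $z_i$ by (2), and let $\mathcal T=\{0,1\}\times[0,\tau]\times[0,\infty]$.

**Theorem 1.** *Under Assumptions 1 and 2, in either sensitivity model and uniformly over $P\in\mathcal P$,*
$$\sup_{\mathcal T}\Big|\hat S_a(t,\delta)-\frac1n\sum_{i=1}^nZ_{ia}(t,\delta)\Big|=O_p\big\{(nL)^{-1/2}+L^9n^{-\gamma/d}\big\},\tag{6}$$
*and $\sup_{\mathcal T}|\hat S-S|=O_p(n^{-1/2}+L^9n^{-\gamma/d})$.*

*If $\gamma>d/2$, then for every $P\in\mathcal P$ the process $n^{1/2}(\hat S-S)$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process $\mathbb G$ with continuous paths and the covariance function of $Z$. Moreover, $Z_{ia}(t,\delta)-S_a(t,\delta)$ is the efficient influence function in the model consisting of all laws that satisfy the assumptions for some $K$ and $\underline\lambda$.*

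### 4.2 Wild bootstrap for the sensitivity curve

**Step WB-1.** Draw independent, identically distributed $\xi_1,\ldots,\xi_n$, independently of the data, with mean zero, variance one and finite fourth moment.

**Step WB-2.** Compute
$$\mathbb G^*_a(t,\delta)=n^{-1/2}\sum_{i=1}^n\xi_i\{\hat Z_{ia}(t,\delta)-\hat S_a(t,\delta)\}.$$

**Step WB-3.** Repeat the first two steps. No pool, hazard or imputation is recomputed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\gamma>d/2$. Let $\mathrm{BL}_1$ be the set of functions on $\ell^\infty(\mathcal T)$ with absolute value and Lipschitz constant at most one. Then*
$$\sup_{h\in\mathrm{BL}_1}\big|E_\xi\,h(\mathbb G^*)-E\,h\{n^{1/2}(\hat S-S)\}\big|\to0$$
*in outer probability, where $E_\xi$ averages over the multipliers only.*

**Remark 1 (Other estimands).** The functional delta method and its bootstrap version (van der Vaart and Wellner, 1996, Theorems 3.9.4 and 3.9.11) carry both theorems over to Hadamard differentiable functionals of $S$. These include the ratio of restricted mean times lost. The two arms may have different values of δ.

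**Remark 2 (Tipping points).** Let $\hat c$ be the bootstrap $1-\alpha$ quantile of $\sup_\delta|\int\{\mathbb G_1^*(t,\delta)-\mathbb G_0^*(t,1)\}\,d\mu|$, and suppose the limiting supremum has a continuous distribution. Then $\hat\Delta(\delta)\pm n^{-1/2}\hat c$ covers $\Delta(\delta)$ for all $\delta\in[0,\infty]$ with probability tending to $1-\alpha$. On that event,
$$\inf\{\delta:\hat\Delta(\delta)\le n^{-1/2}\hat c\}\ \le\ \inf\{\delta:\Delta(\delta)\le0\}.$$
The left side is thus a lower confidence bound for the tipping point. No upper limit on δ has to be chosen in advance.

## 5 The cost of departing from CAR

In the δ-adjusted model, fix any $\bar\delta<\infty$ and put $\omega(\delta)=\min(|\delta-1|,1)$. In the control-based model, take $\bar\delta=1$, as YZLG do, and put $\omega(\delta)=1$. Define
$$r_n(\delta)=n^{-(s+s_c)/d}+\delta\,\omega(\delta)\,n^{-2s/d}.$$

**Theorem 3.** *(a) Uniformly over $P\in\mathcal P$ and $\delta\in[0,\bar\delta]$,*
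$$\hat\Delta(\delta)-\Delta(\delta)=O_p\{n^{-1/2}+L^9r_n(\delta)\}.$$

*(b) There is $c>0$ such that, for all large $n$, all $\delta\in[0,\bar\delta]$ and every estimator $\check\Delta$,*
$$\sup_{P\in\mathcal P}P\Big[|\check\Delta-\Delta(\delta)|\ge c\{n^{-1/2}+L^{-5}r_n(\delta)\}\Big]\ge\frac14 .$$

*(c) Restrict $\mathcal P$ to laws with no administrative censoring on $[0,\tau]$ and a known constant dropout hazard $\nu\in(0,K)$. Then (b) still holds with $r_n(\delta)$ replaced by $\delta\,\omega(\delta)\,n^{-2s/d}$.*

At $\delta=1/2$ the quantity $r_n(\delta)$ has order $n^{-\gamma/d}$. So no estimator is root-$n$ consistent over $\mathcal P$ when $\gamma<d/2$, and the uniform rate in Theorem 1 is optimal up to logarithms for every $s$ and $s_c$.

Part (c) separates the sensitivity analysis from the primary analysis. With a constant dropout hazard, the Kaplan–Meier estimator is root-$n$ consistent for the CAR estimand whatever the value of $s$. Yet if $s<d/4$, no estimator attains that rate for any fixed finite $\delta\notin\{0,1\}$ in the δ-adjusted model. The same holds for jump-to-reference. Up to logarithms, the δ-adjusted rate is root-$n$ only for δ within $n^{2s/d-1/2}$ of $0$ or $1$, among $\delta\le\bar\delta$ and when $s+s_c>d/2$.

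## 6 Concluding remarks

Wild bootstrap inference for δ-adjusted and control-based analyses needs neither a Cox model nor a fixed δ. It does need a minimum of smoothness, which we have identified.

The results have limits. They are asymptotic and we report no numerical study. The pool sizes were chosen to keep the proofs short and are far too large for an actual trial. Assumption 2 includes a positive lower bound on the event hazard and some smoothness of the censoring hazards, which YZLG do not ask for. When the Cox model is correct, their estimator can have smaller variance than ours.

At $\gamma=d/2$ we determine the rate only up to logarithms. We also do not determine the sharp dependence on δ as $\delta\to\infty$ when $\gamma<d/2$. Finally, the lower bound uses discrete covariate laws. Restricting the covariate density may change rates slower than root-$n$, as it does in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026).

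# Supporting Information

Section S1 collects preliminary lemmas and Section S2 bounds the error for one subject. Sections S3, S4 and S5 prove Theorems 1, 2 and 3.

## S1 Preliminary

Constants $c,C>0$ do not depend on $n$, δ, κ or $P\in\mathcal P$, and $n$ is always large. For the upper bounds we may assume $s,s_c\le\ell+1$. Truncating the orders only enlarges the class, after a change of $K$. Any exponent affected by the truncation still exceeds $1/2$, so its term is absorbed by $(nL)^{-1/2}$.

Fix $\kappa\le2n^{2/3}$ and put $\eta=L^{-2}$. Then
$$1/k=\eta^2/\kappa,\qquad \bar k\eta^2/\kappa=L^2.$$
For a pooled subject $i$, let $h_i$ be the side of the cube in which its pool was formed. Thus $n^{-1/d}/2\le h_i\le n^{-1/(4d)}$.

**Lemma S1 (Pools).** *(i) Every pool has between $\bar k/2$ and $\bar k$ members. (ii) At most $C\bar kn^{1/4}$ subjects are in no pool. (iii) For $\theta>0$, $\sum_ih_i^\theta\le CnL(\bar k/n)^{\min(\theta/d,1)}$.*

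*Proof.* Removing a member of leverage $l>1/k$ multiplies $\det\Gamma_{\mathcal I}$ by $1-l<e^{-1/k}$. The determinant always lies between $n^{-2d_0}$ and $(1+nd_0)^{d_0}$. So at most $CkL\le\bar k/2$ members are removed, which proves (i).

After a level has been processed, each of its cubes holds fewer than $\bar k$ unassigned subjects. This proves (ii). It also shows that the number of subjects with $h_i=h$ is at most $\min(n,2^d\bar kh^{-d})$; at the finest level use $n\le h^{-d}$. For $\theta\le d$ this is at most $Cn(\bar k/n)^{\theta/d}h^{-\theta}$. Summing over the $O(L)$ levels gives (iii). For $\theta>d$ use $h^\theta\le h^d$. ∎

Put $\epsilon_i=Lh_i^s$ and $\epsilon_i'=Lh_i^{s_c}$. Both are $o(\eta)$ uniformly in $i$.

**Lemma S2 (Local hazards).** *There are modified versions of the $\hat\Lambda_{i,br}$, depending only on the covariates, the fold labels and the same donors, such that*
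$$d\hat\Lambda_{i,br}=\{\lambda_{br}(t\mid X_i)+\hat e_{i,br}\}\,dt+d\hat m_{i,br},\qquad d\hat m_{i,br}=\sum_jw_{ij}\,dM_{j,br}.$$
*Here the $w_{ij}$ are predictable and, surely,*
$$\sum_jw_{ij}^2\le C/k,\qquad|\hat e_{i,b0}|\le C\epsilon_i,\qquad|\hat e_{i,br}|\le C\epsilon'_i\quad(r=1,2).$$
*The same holds for $\tilde\Lambda$, with $\tilde e$ and $\tilde m$. With probability tending to one uniformly over $\mathcal P$, all modified estimators equal the original ones, for all κ.*

*Proof.* Let $c_1=\min_bp_be^{-3K\tau}/3$, and let $\mathcal I$ be the pool of $i$. When $\Gamma(t)\succeq(c_1/2)\Gamma_{\mathcal I}$, leave the estimator unchanged. Otherwise replace its increment by $\lambda_{br}(t\mid X_i)\,dt$, so that $w_{ij}=\hat e=0$. This rule is predictable.

In the first case, $\sum_jw_{ij}^2\le\phi_i^{\rm T}\Gamma(t)^{-1}\phi_i\le C/k$. Hence $\sum_j|w_{ij}|\le C(\bar k/k)^{1/2}=CL$. For a polynomial $\phi^{\rm T}\vartheta$,
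$$\Big|\sum_jw_{ij}\phi_j^{\rm T}\vartheta-\phi_i^{\rm T}\vartheta\Big|=n^{-2}|\phi_i^{\rm T}\Gamma(t)^{-1}\vartheta|\le C|\vartheta|/n,$$
by the Cauchy–Schwarz inequality and $\Gamma(t)\succeq n^{-2}I$. Apply this to the Taylor polynomial of $\lambda_{b0}(t\mid\cdot)$ at $X_i$, whose coefficients are bounded. We get $|\hat e_{i,b0}|\le C(Lh_i^s+1/n)\le C\epsilon_i$, because $s\le\ell+1\le d$. The censoring hazards are treated in the same way.

For the last claim we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d_0\times d_0$ matrices have norm at most $1/k$ and their expected sum is $\succeq c_1I$, then their sum is $\succeq(c_1/2)I$ except with probability $d_0e^{-c_1k/8}$. Condition on the covariates. Each member of $\mathcal I$ is in a given fold and arm and at risk at τ with probability at least $c_1$, independently of the others. Apply the bound to $\Gamma_{\mathcal I}^{-1/2}\Gamma(\tau)\Gamma_{\mathcal I}^{-1/2}$, splitting its deterministic ridge term into $k$ equal pieces. Since $\Gamma(t)\succeq\Gamma(\tau)$ and $k\ge L^4$, a union bound over pools, folds, arms and κ finishes the proof. ∎

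From now on we use the modified estimators. In Lemmas S3–S5 and Section S2, expectations and the $L_2$ norm $\|\cdot\|$ are conditional on all covariates and fold labels. The filtration is generated by these, the arms and the counting processes. The $M_{j,br}$ are orthogonal martingales, and $d\langle\hat m\rangle,\ d\langle\tilde m\rangle\le C\eta^2\kappa^{-1}dt$. For fixed $n$ all processes built from the data are bounded, so local martingales are martingales. Processes may be complex valued.

**Lemma S3 (Stability).** *Let $dV=V(t-)(\beta\,dt+dJ)+f\,dt+dH$ with $V(0)=0$, where $J$ and $H$ are martingales. Suppose $\operatorname{Re}\beta\le C-c\kappa$, $d\langle J\rangle\le C\kappa\eta^2dt$ and $d\langle H\rangle\le\psi\,dt$. Then*
$$\sup_t\|V(t)\|^2\le C\Big\{\kappa^{-2}\sup_t\|f(t)\|^2+\kappa^{-1}\sup_tE\psi(t)\Big\}.$$

*Proof.* By Itô's formula, for almost every $t$,
$$\frac d{dt}\|V\|^2\le(2C-2c\kappa+2C\kappa\eta^2)\|V\|^2+2\|V\|\|f\|+2E\psi\le(2C-c\kappa)\|V\|^2+\frac{2\|f\|^2}{c\kappa}+2E\psi.$$
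Now use Gronwall's inequality and $\int_0^\tau e^{(2C-c\kappa)u}du\le C'/\kappa$. ∎

Let $\mathcal F_i$ be generated by the data in folds $f_i+1$ and $f_i+2$.

**Lemma S4 (Sums over pools).** *Let $\zeta_i$ depend only on $O_i$ and on the data in the other two folds of the pool of $i$. Put $\bar\zeta_i=E(\zeta_i\mid\mathcal F_i)$. Then*
$$\operatorname{var}\Big(\sum_i\zeta_i\Big)\le C\sum_i\big(\|\zeta_i\|^2+\bar k\|\bar\zeta_i\|^2\big).$$

*Proof.* Treat the three folds separately. Within a fold, the $\zeta_i-\bar\zeta_i$ are conditionally independent and centered given the other two folds. The sums of the $\bar\zeta_i$ over different pools are independent, and each has at most $\bar k$ terms. ∎

**Lemma S5 (Maximal inequality).** *Let $T(t)=\int_0^tF(u)\,du+H(t)$, where $H$ is a martingale starting at zero. Suppose $\operatorname{var}T(t)\le Q/\kappa$ and $\operatorname{var}F(t)\le Q\kappa$ for all $t$, and $E\langle H\rangle(\tau)\le Q$. Then $E\sup_t|T(t)-ET(t)|^2\le CQ$.*

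*Proof.* Split $[0,\tau]$ into κ equal intervals. On one interval $I$ with left end $t_0$, the Cauchy–Schwarz and Doob inequalities bound the expected squared supremum by
$$3\operatorname{var}T(t_0)+3\frac\tau\kappa\int_I\operatorname{var}F+12\,E\int_Id\langle H\rangle.$$
Sum over the intervals. ∎

## S2 Linearization for one subject

Fix a block $(a,r,b)$, a value of κ and a pooled subject, whose index we drop. With the pools held fixed, $\hat z$ and $z$ are entire functions of δ. We allow every complex δ with
$$|\delta|\le2\kappa,\qquad\operatorname{Re}\delta\ge\kappa/4-1.\tag{S1}$$
All bounds below are uniform in $t$ and in such δ. Left limits in integrands are understood.

Since $\lambda_{b0}\ge\underline\lambda$, we have $|q(u,t)|\le Ce^{-c\kappa(t-u)}$. Therefore
$$|g|\le C/\kappa,\qquad|W|\le C,\qquad|z(t)|\le C\,\mathbf 1(U\le t)e^{-c\kappa(t-U)}+C/\kappa,\qquad\|z\|^2\le C/\kappa.\tag{S2}$$
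The last bound uses that $U$ has a bounded density on $[0,\tau]$. Because $|\hat e|,|\tilde e|\le\eta$, the processes $-\delta\hat\Lambda_{b0}$ and $\tilde\Lambda_{b+}-\delta\tilde\Lambda_{b0}$ both satisfy the conditions on $\beta\,dt+dJ$ in Lemma S3.

### S2.1 The weights

Lemma S3, with κ replaced by 1, gives $\|\hat y-y_a\|+\|\tilde\rho-\rho\|\le C\eta$. Taking expectations in the equation for $\tilde\rho$ removes the martingale term and gives $|E\tilde\rho-\rho|\le C(\epsilon+\epsilon')$. If $a=b$, then $\tilde\rho=\rho=1$.

Lemma S3 applied to $\tilde W$ gives $\|\tilde W\|\le C|\delta|/\kappa$. By (3),
$$\begin{aligned}d(\tilde W-W)={}&(\tilde W-W)(d\tilde\Lambda_{b+}-\delta\,d\tilde\Lambda_{b0})+\delta(\tilde\rho-\rho)\lambda_{ar}\,dt+\delta\tilde\rho\,(\tilde e_{ar}\,dt+d\tilde m_{ar})\\&+W\{(\tilde e_{b+}-\delta\tilde e_{b0})\,dt+d\tilde m_{b+}-\delta\,d\tilde m_{b0}\}.\end{aligned}$$
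Here $\|f\|\le C\kappa\eta$ and $E\psi\le C\kappa\eta^2$, so
$$\|\tilde W-W\|\le C\eta.\tag{S3}$$

The bias $B=E\tilde W-W$ is much smaller. It vanishes at $0$ and satisfies
$$B'=(\lambda_{b+}-\delta\lambda_{b0})B+\delta(E\tilde\rho-\rho)\lambda_{ar}+\delta E(\tilde\rho\,\tilde e_{ar})+E\{\tilde W(\tilde e_{b+}-\delta\tilde e_{b0})\}.$$
Put $\omega=\min(|\delta-1|,1)$ if $a=b$ and $r\ge1$, and $\omega=1$ otherwise. Note that $\tilde e_{b+}-\delta\tilde e_{b0}=\tilde e_{b1}+\tilde e_{b2}+(1-\delta)\tilde e_{b0}$. The last three terms of $B'$ are thus at most $C|\delta|(\epsilon'+\omega\epsilon)$ in absolute value. Solving the equation gives
$$|B|\le C(|\delta|/\kappa)(\epsilon'+\omega\epsilon).\tag{S4}$$

### S2.2 The corrected imputation

Put $D=\hat z-z$ and $V=p_b^{-1}\tilde WY_b-\delta\hat z$. Subtracting the equation for $z$ from (4) gives
$$dD=F\,dt+v\hat y\,d\hat m_{ar}-p_b^{-1}(\tilde W-W)\,dM_{b0}+V\,d\hat m_{b0},\tag{S5}$$
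where
$$F=-\delta\lambda_{b0}D+v\{(\hat y-y_a)\lambda_{ar}+\hat y\,\hat e_{ar}\}+V\hat e_{b0}.$$

Write $V=V^\circ-\delta D$, where $V^\circ=p_b^{-1}\tilde WY_b-\delta z$. By (S2), $\|V^\circ\|^2\le C\kappa$. In (S5) the terms containing $D$ combine to $-\delta D\,d\hat\Lambda_{b0}$. The other terms have $\|f\|^2\le C\kappa\eta^2$ and $E\psi\le C\eta^2$. Lemma S3 yields
$$\|D\|^2\le C\eta^2/\kappa,\qquad\|V\|^2\le C\kappa,\qquad\|F\|^2\le C\kappa\eta^2.\tag{S6}$$

Now condition on $\mathcal F_i$, and denote conditional means by a bar. The paths of $\hat\Lambda$, $\hat y$ and $\tilde W$ are then fixed, while $O_i$ keeps its law given $X_i$. Thus $\bar v=0$, $\bar Y_b=p_by_b$, $\bar z=g$, and the integral against $M_{i,b0}$ has mean zero. Since $\delta g=y_bW$,
$$\bar V=y_b(\tilde W-W)-\delta\bar D,\qquad\bar F=-\delta\lambda_{b0}\bar D+\bar V\hat e_{b0},$$
and (S5) becomes
$$d\bar D=-\delta\bar D\,d\hat\Lambda_{b0}+y_b(\tilde W-W)(\hat e_{b0}\,dt+d\hat m_{b0}).\tag{S7}$$
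The forcing term is now a product of two errors. Lemma S3 and (S3) give
$$\|\bar D\|^2\le C\eta^4/\kappa^2,\qquad\|\bar V\|^2\le C\eta^2,\qquad\|\bar F\|^2\le C\eta^4.\tag{S8}$$

Finally, let $D^\dagger$ be the conditional mean of $D$ given fold $f_i+1$ alone. That fold determines $\hat\Lambda$ and is independent of $\tilde W$. So $D^\dagger$ solves (S7) with $\tilde W-W$ replaced by $B$. Lemma S3 gives $\|\delta D^\dagger\|\le C\eta\sup_t|B|$. Taking expectations,
$$(ED)'=-\delta\lambda_{b0}\,ED+E\{(y_bB-\delta D^\dagger)\hat e_{b0}\}.$$
Hence $|ED|\le C\epsilon\sup_t|B|/\kappa$. By (S4),
$$|ED_i|\le C(|\delta|/\kappa^2)\,\epsilon_i(\epsilon_i'+\omega\epsilon_i).\tag{S9}$$

## S3 Proof of Theorem 1

By (2) it suffices to treat one block. Steps 1–3 are conditional on the covariates and fold labels, and their bounds do not depend on these.

**Step 1: the supremum over time.** Fix κ and a δ satisfying (S1). Let $T$ be the sum of $D_i$ over pooled subjects. Lemma S4 with (S6) and (S8) gives
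$$\operatorname{var}T(t)\le Cn\Big(\frac{\eta^2}\kappa+\frac{\bar k\eta^4}{\kappa^2}\Big)\le\frac{Cn}{L^2\kappa},\qquad\operatorname{var}\sum_iF_i(t)\le Cn(\kappa\eta^2+\bar k\eta^4)\le\frac{Cn\kappa}{L^2}.$$

The martingale part of $T$ consists of three sums, by (S5). The sum against the $M_{i,b0}$ has expected quadratic variation at most $Cn\eta^2$, by (S3). The sum containing $V$ equals $\sum_j\int(\sum_iw_{ij}V_i)\,dM_{j,b0}$. For a fixed donor $j$, the subjects $i$ in the inner sum lie in one pool and one fold. Given the other two folds, the $w_{ij}$ are fixed and the $V_i$ are independent. Therefore
$$\sum_jE\Big|\sum_iw_{ij}V_i\Big|^2\le\sum_iE\sum_jw_{ij}^2\big(|V_i|^2+\bar k|\bar V_i|^2\big)\le\frac{Cn}k(\kappa+\bar k\eta^2)\le\frac{Cn}{L^2}.$$
The same argument covers the sum containing $v\hat y$, whose conditional mean is zero. Lemma S5 now gives
$$E\sup_t|T-ET|^2\le CnL^{-2}.\tag{S10}$$

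For a subject in no pool, $D_i=-z_i$. These processes are independent. By (S2), each has second moment at most $C/\kappa$, drift with second moment at most $C\kappa$, and bounded predictable quadratic variation. There are at most $C\bar kn^{1/4}\le Cn^{11/12}L^6$ of them. By Lemma S5, (S10) remains true when $T$ includes them, as it does from now on.

**Step 2: the supremum over δ.** Take the circle with center $3\kappa/4$ and radius $\kappa/2$, or radius $1$ if $\kappa=1$. Its points satisfy (S1). It encloses $\{\delta\ge0:\kappa(\delta)=\kappa\}$ at distance at least $\kappa/4$. Since $T-ET$ is entire in δ, Cauchy's formula bounds its squared supremum over $t$ and this set by a constant times the average of $\sup_t|T-ET|^2$ over the circle. There are $O(L)$ values of κ, so
$$E\sup_{t,\ \delta\le n^{2/3}}|T-ET|^2\le Cn/L.\tag{S11}$$

**Step 3: the bias.** Put $\theta_1=\min\{(s+s_c)/d,1\}$ and $\theta_2=\min(2s/d,1)$. Sum (S9) using Lemma S1(iii) and $\bar k^{\theta_j}\le\kappa L^6$. Subjects in no pool add at most $C\bar kn^{1/4}/\kappa$, by (S2). For real $\delta\le n^{2/3}$ this gives
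$$n^{-1}|ET|\le CL^9\min(\delta,1)\big(n^{-\theta_1}+\omega n^{-\theta_2}\big)+CL^6n^{-3/4}.\tag{S12}$$

**Step 4: the leading term.** We show that the bounded class $\{z(t,\delta):t\le\tau,\ 0\le\delta\le\infty\}$ has $L_2(P)$ bracketing numbers at most $C\varepsilon^{-C}$, uniformly over $\mathcal P$.

For $\delta\ge\varepsilon^{-2}$ and $t\in[t_1,t_1+\varepsilon^2]$, (S2) bounds $|z|$ by
$$C\big\{\mathbf 1(t_1\le U\le(t_1+\varepsilon^2)\wedge\tau)+\mathbf 1(U\le t_1)e^{-c(t_1-U)/\varepsilon^2}+\varepsilon^2\big\}.$$
This function has $L_2$ norm at most $C\varepsilon$, so $O(\varepsilon^{-2})$ brackets suffice for this range.

For $\delta\le\varepsilon^{-2}$, (5) has the form $\mathbf 1(U\le t)\varphi_1+\varphi_2$. The functions $\varphi_1$ and $\varphi_2$ are bounded, and Lipschitz in $(t,\delta)$ with a constant polynomial in $1/\varepsilon$. A grid of polynomial size and the bounded density of $U$ give the remaining brackets. These bounds also show that $(t,\delta)\mapsto z(t,\delta)$ is $L_2$-continuous on the compact set $[0,\tau]\times[0,\infty]$.

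A class with finite bracketing integral is Donsker. If its members are uniformly bounded and have $L_2$ norm below $\sigma$, the expected supremum of its empirical process is at most $CJ\{1+J/(\sigma^2n^{1/2})\}$, where $J$ is the bracketing integral up to $\sigma$ (van der Vaart, 1998, Theorem 19.5 and Lemma 19.36). Thus $\sup|n^{-1}\sum_iz_i-G|=O_p(n^{-1/2})$ uniformly over $\mathcal P$. The limit process has continuous paths, by the $L_2$-continuity.

For $\delta>n^{2/3}$ we have $\hat z_i=0$ and $G\le Cn^{-2/3}$. The same inequality with $\sigma=Cn^{-1/3}$ gives
$$\sup_{t,\ \delta>n^{2/3}}\Big|n^{-1}\sum_iz_i\Big|=O_p(n^{-2/3}).$$
Together with (S11), (S12) and Lemma S2, this proves (6), the uniform rate and the weak convergence.

**Step 5: efficiency.** Multiply the law of $X$ by $1+\varepsilon h(x)$, with $h$ bounded and centered. Multiply each hazard by $1+\varepsilon h_{a'r'}(t,x)$, with $h_{a'r'}$ smooth. These submodels have scores $h(X)+\sum\int h_{a'r'}\,dM_{a'r'}$. Smooth functions are dense in $L_2$. By martingale representation, the closed span of the scores therefore contains every centered function of $X$, and every square-integrable function of the data with mean zero given $(X,A)$. It thus contains each term of
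$$z-G=\{g(t\mid X)-G\}+\frac1{p_a}\Big\{\int_0^tq\,dN_{ar}-\mathbf 1(A=a)g(t\mid X)\Big\}-\frac1{p_b}\int_0^tWq\,dM_{b0}.$$

Write $G=E\,[E\{\int_0^tq\,dN_{ar}\mid X,A=a\}]$. The first term above represents the derivative with respect to the law of $X$. The second represents the derivative with respect to the conditional law in arm $a$, with $q$ held fixed. The derivative through $q$ is
$$-E\int_0^t\delta g(u\mid X)\,q(u,t\mid X)\,\lambda_{b0}h_{b0}\,du.$$
Since $\delta g=Wy_b$, this is the covariance of the third term with the score. So $z-G$ is a gradient lying in the tangent space, and is the efficient influence function. For $\delta=\infty$ both $G$ and $z$ vanish. ∎

## S4 Proof of Theorem 2

Include the multipliers in the initial σ-field and let $T^*=\sum_i\xi_iD_i$. It has mean zero. The multipliers are uncorrelated and independent of the data, so all cross terms between subjects vanish in expectation. For the pooled subjects, (S3), (S5) and (S6) give
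$$\operatorname{var}T^*(t)\le Cn\eta^2/\kappa,\qquad\operatorname{var}\sum_i\xi_iF_i(t)\le Cn\kappa\eta^2.$$
The expected quadratic variation is at most $Cn(\eta^2+\kappa/k)\le Cn\eta^2$. Subjects in no pool are handled as in Step 1 of Section S3. Lemma S5 and Step 2 then give
$$\sup_{t,\ \delta\le n^{2/3}}|T^*|=o_p(n^{1/2}).$$

For a Donsker class and multipliers as in Step WB-1, the process $n^{-1/2}\sum_i\xi_i(f(O_i)-Pf)$ converges weakly to the same limit as the empirical process. This holds unconditionally, and also conditionally on the data in the bounded Lipschitz metric, in outer probability (van der Vaart and Wellner, 1996, Theorems 2.9.2 and 2.9.6).

In particular, $n^{-1/2}\sum_i\xi_i(z_i-G)$ is asymptotically equicontinuous in $L_2$. For $\delta>n^{2/3}$ we have $D_i=-z_i$, and $z(t,\delta)\to z(t,\infty)=0$ in $L_2$ uniformly in $t$. Also $G\,n^{-1/2}\sum_i\xi_i=o_p(1)$ uniformly on this range. So $T^*=o_p(n^{1/2})$ uniformly there as well.

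It follows that
$$\mathbb G^*-n^{-1/2}\sum_i\xi_i(Z_i-S)=n^{-1/2}\sum_i\xi_i(\hat Z_i-Z_i)-(\hat S-S)\,n^{-1/2}\sum_i\xi_i=o_p(1)$$
in $\ell^\infty(\mathcal T)$. By Markov's inequality, the conditional laws of the two processes on the left are within $o_p(1)$ in the bounded Lipschitz metric. The second converges conditionally to $\mathbb G$, and $n^{1/2}(\hat S-S)$ converges to $\mathbb G$ by Theorem 1. ∎

## S5 Proof of Theorem 3

Constants may now also depend on μ, $\bar\delta$ and ν.

Part (a) follows from (S11), (S12) and Step 4 of Section S3. Blocks with $\delta=0$ contribute nothing to the first term of (S12). Blocks with $a=b$, $r\ge1$ and $\delta=1$ have $\omega=0$. Only $G_{121}(t,\delta)$, or $G_{120}(t,\delta)$ in the control-based model, contributes the term $\delta\omega(\delta)n^{-2s/d}$.

For (b) and (c) it suffices to prove a lower bound for each term of the rate separately.

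### S5.1 Two affine families

Fix $\lambda\in(\underline\lambda,K)$ and $\nu\in(0,K)$. For small $(\alpha,\beta)$, let $Q(\alpha,\beta)$ be the law of follow-up on $[0,\tau]$ with no administrative censoring, and with event and dropout hazards
$$\lambda-\frac{\alpha}{1+(\alpha+\beta)t}\qquad\text{and}\qquad\nu-\frac{\beta}{1+(\alpha+\beta)t}.$$
Its at-risk probability is $e^{-(\lambda+\nu)t}\{1+(\alpha+\beta)t\}$. Multiplying by the hazards shows that $Q(\alpha,\beta)$ is affine in $(\alpha,\beta)$.

We use two families of laws for $(A,U,R)$, both affine in $(\alpha,\beta)$. Let $f(\alpha,\beta)$ be the corresponding value of $\Delta(\delta)$, and let $f_{12}$ be its mixed second derivative.

*Family I.* Arm $1^*$, that is, arm 1 in the δ-adjusted model and arm 0 in the control-based model, has law $Q(\alpha+\beta,0)$. The other arm has law $Q(0,0)$. The dropout hazard is always ν. Put $(s_1,s_2)=(s,s)$ and $\chi=\delta\omega(\delta)$.

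With $\theta=\alpha+\beta$, the function $f$ is an affine function of θ plus
$$\nu\int\!\!\int_0^te^{-(\lambda+\nu)u-\delta\lambda(t-u)}\,\varphi(\theta)\,du\,d\mu(t).$$
In the δ-adjusted model, $\varphi(\theta)=(1+\theta u)^{1-\delta}(1+\theta t)^\delta$, and
$$\varphi''(\theta)=\delta(\delta-1)(t-u)^2(1+\theta u)^{-1-\delta}(1+\theta t)^{\delta-2}.$$
In the control-based model, $\varphi(\theta)=\{(1+\theta t)/(1+\theta u)\}^\delta$. All its derivatives contain the factor δ, and for $\delta\le1$,
$$\varphi''(0)=-\delta(t-u)\{(1-\delta)t+(1+\delta)u\}\le-\delta(t-u)u.$$

*Family II.* Arm 0 has law $Q(\alpha,\beta)$. Arm 1 has event hazard λ and no censoring. Put $(s_1,s_2)=(s,s_c)$ and $\chi=1$. Here $S_1$ does not depend on $(\alpha,\beta)$, and
$$S_0(t,1)=\exp\Big\{-\lambda t+\alpha\int_0^t\frac{du}{1+(\alpha+\beta)u}\Big\}.$$
Hence $f_{12}(0,0)=\frac12\int t^2e^{-\lambda t}\,d\mu>0$.

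In both families, uniformly over $\delta\le\bar\delta$,
$$|f_{12}(0,0)|\ge c\chi,\qquad|f_{12}(\alpha,\beta)-f_{12}(0,0)|\le C\chi(|\alpha|+|\beta|).\tag{S13}$$

### S5.2 The parametric term

Give arm 0 the law $Q(0,0)$ and arm 1 the law $Q(\theta,0)$, free of $X$, with $\theta\in\{0,c_0n^{-1/2}\}$. The derivative of $\Delta(\delta)$ in θ is at least $\int te^{-(\lambda+\nu)t}\,d\mu>0$, because the dropout contribution is nondecreasing in θ. The squared Hellinger distance for one observation is $O(\theta^2)$. For small $c_0$, the two product laws are thus within $1/2$ in total variation. Le Cam's two-point argument gives the bound $cn^{-1/2}$ with probability $1/4$.

### S5.3 The nonparametric terms

Take either family. Choose $2n$ points of $[0,1]^d$ at mutual distance at least $cn^{-1/d}$, and group them into $n$ pairs. Put $\eta_l=c_0n^{-s_l/d}$ for $l=1,2$.

Any values $|\alpha|\le\eta_1$ and $|\beta|\le\eta_2$ at these points can be interpolated by disjoint smooth bumps of width of order $n^{-1/d}$. The resulting hazard perturbations have $j$th derivatives in $x$ of order $\eta_ln^{j/d}$. For small $c_0$ the hazards therefore satisfy Assumption 2, and $\Delta(\delta)=Ef\{\alpha(X),\beta(X)\}$.

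Give each pair a label $(j,v_1,v_2)\in\{1,\ldots,L\}\times\{0,1\}^2$, and put $\pi_j=j^2/(2L^2)$. The first point of the pair has mass $\pi_j/n$ and parameter $(\eta_1v_1/j^2,\ \eta_2v_2/j^2)$. The second has mass $(1-\pi_j)/n$ and parameter $(0,0)$. The family is affine, so for fixed $(v_1,v_2)$ the law of an observation in this pair is an affine function of $j^2$.

Let
$$c_j=\prod_{i\le L,\ i\ne j}\frac{i^2}{i^2-j^2}.$$
By Lagrange interpolation, $\sum_jc_j\,p(j^2)=p(0)$ for every polynomial $p$ of degree below $L$. In particular $\sum_jc_j=1$. Also
$$|c_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
Consider the signed measure $(-1)^{v_1+v_2}c_jj^2$ on the labels. It annihilates every function that, for fixed $(v_1,v_2)$, is a polynomial in $j^2$ of degree at most $L-2$. Its positive and negative parts therefore have a common mass $m\le4L^3$. Normalize them to probability measures $\Pi_+$ and $\Pi_-$. Under each of the two priors, draw the labels of the $n$ pairs independently from the corresponding measure.

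*The two mixtures are close.* Every pair has mass $1/n$, so the numbers of observations in the pairs have the same law under both priors. Given these numbers, the pairs are independent. The joint law of at most $L-2$ observations in a pair is a polynomial in $j^2$ of degree at most $L-2$. Its mixture is thus the same under $\Pi_+$ and $\Pi_-$. The total variation distance between the two mixtures is at most the probability that some pair receives $L-1$ or more observations. This is at most $n/(L-1)!\to0$.

*The estimands are separated.* Summing over $(v_1,v_2)$ produces a mixed difference of $f$. By (S13), the two prior means of $\Delta(\delta)$ differ by
$$\frac1m\sum_jc_jj^2\,\pi_j\,\frac{\eta_1\eta_2}{j^4}\Big\{f_{12}(0,0)+O\Big(\frac{\chi(\eta_1+\eta_2)}{j^2}\Big)\Big\}=\frac{\eta_1\eta_2}{2mL^2}\big\{f_{12}(0,0)+O(\chi(\eta_1+\eta_2))\big\}.$$
In absolute value this is at least $d_n=c\chi L^{-5}n^{-(s_1+s_2)/d}$. Under either prior, $\Delta(\delta)$ is an average of $n$ independent bounded terms, so its variance is at most $C/n$.

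If $d_n\le C'n^{-1/2}$, Section S5.2 already gives a lower bound of order $d_n$. Otherwise, for $C'$ large, Chebyshev's inequality puts $\Delta(\delta)$ within $d_n/4$ of its prior mean with probability at least $0.95$ under each prior. Any estimator defines a test of the two priors by choosing the nearer mean. The two error probabilities of this test sum to at least $1-o(1)$. Hence the estimator errs by at least $d_n/4$ with probability at least $\{0.9-o(1)\}/2\ge1/4$ for some law in the support of one of the priors.

Families I and II give the two terms of $r_n(\delta)$, which proves (b). Family I and Section S5.2 use only the constant dropout hazard ν and no administrative censoring, which proves (c). ∎
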